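\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ve}{\operatorname{vec}}
\newcommand{\ran}{\operatorname{range}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\title{Uniform inference for structural vector autoregressive models via LU decomposition without stationarity or rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive structural vector autoregressive (SVAR) model with correlated innovations can be estimated by LU decomposition of a block of its reduced-form coefficients. These estimators are known to be asymptotically normal for a fixed stationary model in which that block is non-singular. We dispense with both stationarity and non-singularity. After one distant block of lags is added to the reduced-form regression, the slope estimator is asymptotically normal uniformly over stable, unit and explosive roots. The only spectra excluded lie in a shrinking neighborhood of those having an explosive eigenvalue with two independent eigenvectors. We give a necessary and sufficient condition on the pivots for joint asymptotic normality of the structural estimators. We also give closed-form confidence intervals for the contemporaneous, lag and impact coefficients that are uniformly valid even when pivots vanish. In the stationary non-singular case, the estimators and intervals lose no first-order efficiency. Only second moments are required.
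\end{abstract}

\section{Introduction}\label{sec:intro}
Contemporaneous relations among time series are commonly described by the structural vector autoregressive (SVAR) model
\begin{equation}\label{eq:svar}
Y_t=\mu+A_0Y_t+\sum_{s=1}^pA_sY_{t-s}+v_t ,
\end{equation}
in which $Y_t\in\R^k$ and $A_0$ is strictly lower triangular. With $Q=(I_k-A_0)^{-1}$, its reduced form is
\begin{equation}\label{eq:var}
Y_t=\eta+\sum_{s=1}^pB_sY_{t-s}+e_t,\qquad \eta=Q\mu,\quad B_s=QA_s,\quad e_t=Qv_t .
\end{equation}
\citet{SF} leave $\Var[v_t]$ unrestricted and suppose that $k$ known columns of the structural coefficients form an upper triangular matrix. Then $Q$ is the lower factor in the LU decomposition of the same columns of the reduced form. Their main result, Theorem 3.4, is the asymptotic normality of the estimators obtained by decomposing the least squares estimate. It concerns a fixed stationary model with finite fourth moments and nonzero pivots, the pivots being the diagonal entries of the triangular block.

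Normal approximations break down at the boundary of these assumptions. Least squares has nonstandard limits at unit roots \citep{SSW} and at explosive roots \citep{Anderson}. Small pivots create a weak instrument problem \citep{StaigerStock}.

Several remedies are available. Lag augmentation \citep{TY,DL} restores normal limits at unit roots, at a cost in efficiency. \citet{Mikusheva} studied uniformity in the roots for scalar models, and \citet{MP} obtained uniformly normal $t$-ratios for a scalar autoregression with an arbitrary real root. The multivariate results cover less. \citet{MOPM} and \citet{GWX} treat local projections when the lag polynomial is a stable factor times a diagonal first-order factor with coefficients in $[-1,1]$. \citet{HD} treat first-order systems that are integrated of order at most one and have no seasonal or explosive roots. For structural models, \citet{CMZ} allow weak identification and near unit roots under long-run restrictions, and \citet{CHI} allow unit and near unit roots with an external instrument. We know of no result for \eqref{eq:svar} that is uniform over higher-order and seasonal unit roots, explosive roots and vanishing pivots.

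We obtain such a result by adding $Y_{t-m-1},\dots,Y_{t-m-p}$ to the regression \eqref{eq:var} and discarding their coefficients. Our conclusions are the following.
\begin{itemize}
\item The slope estimator is uniformly asymptotically normal with a deterministic normalization, and the usual standard errors are valid in every direction (Theorem \ref{thm:reduced}). Explosive roots need not be close to the unit circle.
\item The LU estimators of $A_0,\dots,A_p$ are jointly asymptotically normal if and only if an explicit measure of pivot strength diverges (Theorem \ref{thm:main}). With persistent data this can hold for pivots far below $T^{-1/2}$.
\item Without any condition on the pivots, an explicit inflation of the Wald interval is uniformly valid for each free entry of $Q,A_0,\dots,A_p$ (Theorem \ref{thm:weak}).
\item Under the assumptions of \citet{SF}, our estimators are asymptotically equivalent to theirs when $m\to\infty$, and the inflation factor tends to one (Proposition \ref{prop:eff} and Theorem \ref{thm:weak}).
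\end{itemize}

The added regressors are a form of lag augmentation. They are also related to the long-difference instruments and variable addition tests of \citet{BD} for predictive regressions. The Gaussian bound behind Theorem \ref{thm:weak} is the just-identified case of the subvector Anderson--Rubin bound of \citet{GKMC}; we derive the form we need from the orthogonalization of \citet{Kleibergen}. \citet{LMMP} correct a $t$-ratio by a first-stage statistic when there is one endogenous regressor, and \citet{LB} relate subvector Anderson--Rubin sets to Wald-type sets. These papers on weak instruments do not treat nonstationary instruments.

Section \ref{sec:model} gives the assumptions and an example, Section \ref{sec:results} the results, and Section \ref{sec:proofs} their proofs. Three auxiliary lemmas are collected in the Appendix.

\section{SVAR models}\label{sec:model}
\subsection{Model setup}
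We observe $Y_{1-p},\dots,Y_T$, and \eqref{eq:svar} holds for $t\ge1$. The integers $k$ and $p$ are fixed. Put $d=kp$, $K=I_k-A_0$, and
\[
A=(A_1,\dots,A_p),\qquad B=QA,\qquad \Sigma_v=\Var[v_t],\qquad \Sigma=Q\Sigma_vQ^\top .
\]
The state $\xi_t=(Y_t^\top,\dots,Y_{t-p+1}^\top)^\top$ satisfies
\[
\xi_t=\Lambda\xi_{t-1}+F(\eta+e_t),\qquad
\Lambda=\begin{pmatrix}B\\ (I_{d-k},\,O)\end{pmatrix},\qquad F=\begin{pmatrix}I_k\\O\end{pmatrix}.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\iota_j$ for a coordinate vector and $\preceq$ for the positive semidefinite order.

The parameters and the innovation law may depend on $T$. A limit that holds along every sequence of models from a class holds uniformly over that class, so we state all results along sequences.

\begin{assumption}\label{as}
There are a constant $M$ and numbers $\ell=\ell_T\ge\log T$ with the following properties.
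\begin{itemize}
\item[(i)] $A_0$ is strictly lower triangular. For known distinct $j_1,\dots,j_k\in\{1,\dots,d\}$, the matrix $g(A)=(A\iota_{j_1},\dots,A\iota_{j_k})$ is upper triangular. It may be singular.
\item[(ii)] $\|A_s\|\le M$ for $0\le s\le p$. The $v_t$ are i.i.d.\ with mean zero, $M^{-1}I_k\preceq\Sigma_v\preceq MI_k$, and $|v_1|^2$ is uniformly integrable over $T$.
\item[(iii)] $\xi_0$ is independent of $(v_t)_{t\ge1}$, and $|\mu|^2+\E|\xi_0|^2\le e^{\ell}$.
\item[(iv)] For each eigenvalue $\lambda$ of $\Lambda$ with $|\lambda|>1+\ell/T$, the second smallest singular value of $\Lambda-\lambda I_d$ is at least $e^{-\ell}$. This condition is void if $d=1$.
\item[(v)] The integer $m=m_T\ge p$ satisfies $m\ell^2/T\to0$.
\end{itemize}
\end{assumption}

The number $\ell$ only describes the class; the estimators do not use it. Condition (iv) does not restrict eigenvalues in the closed unit disc, whatever their location or Jordan structure. A fixed model satisfies it for large $T$ exactly when every explosive eigenvalue has geometric multiplicity one. This is the usual regularity condition for explosive systems, without which least squares is known to be inconsistent \citep{PM,SR}. For $k=1$, condition (iv) is automatic for large $T$, because $\Lambda-\lambda I_d$ has a bounded unitriangular submatrix of order $d-1$.

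Below, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line. By (i) and (ii), $\|Q\|$, $\|\Lambda\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $C$. Let $n=T-m$ and
\[
\Gamma_m=\sum_{j=0}^{m-1}\Lambda^jF\Sigma F^\top(\Lambda^j)^\top,\qquad \Omega=(n\Gamma_m)^{-1}.
\]
The matrix $(F,\Lambda F,\dots,\Lambda^{p-1}F)$ is unitriangular with bounded entries. Hence
\begin{equation}\label{eq:control}
\sum_{j<p}|F^\top(\Lambda^j)^\top u|^2\ge c|u|^2\quad(u\in\mathbb C^d),\qquad \Gamma_m\succeq cI_d,\qquad \|\Omega\|\le C/T .
\end{equation}

\subsection{A motivating example}
\begin{eg}\label{eg}
Let $k=p=2$ and $(j_1,j_2)=(1,2)$. Fix $A_0$, the innovation law and $\rho\ge1$. Take $A_1=\epsilon I_2$ and $A_2=\rho^2K\operatorname{diag}(1,-1)$, where $0<\epsilon\le1/m$ and $\epsilon\to0$. Both pivots tend to zero. The eigenvalues of $\Lambda$ tend to the four distinct numbers $\pm\rho,\pm\mathrm i\rho$, so (iv) holds.

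Since $(\Lambda/\rho)^4=I_4+O(\epsilon)$, the matrices $(\Lambda/\rho)^{\pm j}$, $j\le m$, are bounded. Grouping the terms of $\Gamma_m$ in pairs and using \eqref{eq:control}, we find that all its eigenvalues are of order $\sum_{j<m}\rho^{2j}$. Theorem \ref{thm:main} therefore gives joint asymptotic normality exactly when
\[
\epsilon^2\,T\sum_{j<m}\rho^{2j}\to\infty .
\]
For $\rho=1$ and $m=\lfloor T^{0.9}\rfloor$, this allows $\epsilon=T^{-0.9}$. For $\rho>1$ and $m\to\infty$, it allows $\epsilon=\rho^{-m}$. In both cases the pivots are much smaller than $T^{-1/2}$, so a root-$T$ limit theorem for the reduced form would not suffice.
\end{eg}

\section{Statistical inference for SVAR models}\label{sec:results}
\subsection{Estimation of the coefficient matrices}
Regress $Y_t$ on $(1,\xi_{t-1},\xi_{t-1-m})$ for $t=m+1,\dots,T$. Let $\tilde B$ be the coefficient of $\xi_{t-1}$, and let $\hat\Sigma$ be the residual covariance matrix with divisor $n$. Explicitly, let $\mathbf Y$ and $\mathbf X$ have rows $Y_{s+m+1}^\top$ and $\xi_{s+m}^\top$ for $0\le s<n$. Let $P$ be the orthogonal projection of $\R^n$ onto
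\[
\{(a+u^\top\xi_s)_{0\le s<n}:\ a\in\R,\ u\in\R^d\}.
\]
Then
\[
\hat\Omega=\{\mathbf X^\top(I_n-P)\mathbf X\}^{-1},\qquad \tilde B=\mathbf Y^\top(I_n-P)\mathbf X\,\hat\Omega .
\]
All estimators in this section exist with probability tending to one, as the proofs show.

\begin{thm}\label{thm:reduced}
Under Assumption \ref{as},
\[
Z:=\Sigma^{-1/2}(\tilde B-B)\Omega^{-1/2}\to^d Z_\infty ,
\]
where $Z_\infty$ is a $k\times d$ matrix of independent $N(0,1)$ variables. Moreover, $\hat\Sigma-\Sigma\to^pO$ and $\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\to^pI_d$.
\end{thm}

We now apply the LU map of \citet{SF} to $\tilde B$. Let $\tilde Q$ be the lower unitriangular factor of $g(\tilde B)$, and put $\tilde K=\tilde Q^{-1}$, $\tilde A_0=I_k-\tilde K$ and $\tilde A=\tilde K\tilde B$. For $0\le q<k$, define
\[
R_q=(\iota_1,\dots,\iota_q)\in\R^{k\times q},\qquad S_q=(\iota_{j_1},\dots,\iota_{j_q})\in\R^{d\times q},
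\]
\[
G_q=R_q^\top BS_q,\qquad H_q(B)=I_d-S_qS_q^\top+S_qR_q^\top B .
\]
Thus $G_q$ is the leading $q\times q$ block of $g(B)$. Both $\det G_q$ and $\det H_q(B)$ equal the product of the first $q$ pivots. We measure the strength of these pivots by
\begin{equation}\label{eq:tau}
\tau_q=\|N_q\|^{-1},\qquad N_q=\Omega^{1/2}S_qG_q^{-1}R_q^\top\Sigma^{1/2},
\end{equation}
with $\tau_0=\infty$, and $\tau_q=0$ if $G_q$ is singular. Let $\hat\tau_q$ be the same expression in $(\tilde B,\hat\Omega,\hat\Sigma)$. Its square is a minimum eigenvalue statistic of the type of \citet{CD}.

Equation $i$ has $d$ free slope coefficients. We collect them in $\theta_i\in\R^d$ by writing $(A_0)_{il}$, $l<i$, in position $j_l$, where row $i$ of $A$ has a zero:
\[
\theta_i^\top=\iota_i^\top(A+A_0R_{i-1}S_{i-1}^\top),\qquad \theta=(\theta_1^\top,\dots,\theta_k^\top)^\top .
\]
Define $\tilde\theta$ in the same way from $(\tilde A_0,\tilde A)$. Delta-method variances always treat $\ve(\tilde B)$ as having covariance $\Omega\otimes\Sigma$, and they are estimated by substituting $(\tilde B,\hat\Omega,\hat\Sigma)$. For $\tilde\theta$ this gives the matrix $V$ with blocks
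\[
V_{ih}=(K\Sigma K^\top)_{ih}\,H_{i-1}(B)^{-\top}\,\Omega\,H_{h-1}(B)^{-1},
\]
and its estimator $\hat V$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as} holds and that the first $k-1$ pivots are nonzero for each $T$. Then
\[
V^{-1/2}(\tilde\theta-\theta)\to^dN(0,I_{kd})\qquad\text{if and only if}\qquad \min_{q<k}\tau_q\to\infty .
\]
In that case $V^{-1/2}\hat VV^{-1/2}\to^pI_{kd}$. Consequently, the $t$ and Wald statistics of all linear hypotheses on $\theta$ have their standard null limits.
\end{thm}

By \eqref{eq:control}, the condition holds whenever $\max_q\|G_q^{-1}\|=o(\sqrt T)$. The eigenvalues of $V$ may tend to zero at different rates.

The next result needs no condition on the pivots. A \emph{parameter of level $q$} is a number $\gamma$ of one of two types:
\begin{itemize}
\item[(a)] $\gamma=\theta_{q+1}^\top w$ with $0\le q<k$ and $w\ne0$;
\item[(b)] $\gamma=a^\top Q\iota_q$ with $1\le q<k$ and $(a_{q+1},\dots,a_k)\ne0$.
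\end{itemize}
The nonrandom vectors $w$ and $a$ may depend on $T$. Every free entry of $Q,A_0,\dots,A_p$ is such a parameter. Let $\tilde\gamma$ be its LU estimator, $\hat\sigma$ its estimated delta-method standard error, and $t_\gamma=(\tilde\gamma-\gamma)/\hat\sigma$.

\begin{thm}\label{thm:weak}
Suppose that Assumption \ref{as} holds and that $\gamma$ has level $q$. Let $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$.
\begin{itemize}
\item[(i)] Whatever the pivots,
\[
\limsup_{T\to\infty}\Prob\left(\frac{|t_\gamma|}{1+|t_\gamma|/\hat\tau_q}>z\right)\le\alpha .
\]
Equivalently, the interval
\begin{equation}\label{eq:ci}
\tilde\gamma\pm\frac{z\hat\sigma}{1-z/\hat\tau_q},
\end{equation}
read as $\R$ when $\hat\tau_q\le z$, has asymptotic coverage at least $1-\alpha$.
\item[(ii)] If $\tau_q\to\infty$, then $t_\gamma\to^dN(0,1)$ and $\hat\tau_q\to^p\infty$. The coverage of \eqref{eq:ci} then tends to $1-\alpha$, and the ratio of its length to that of the Wald interval tends to one in probability.
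\end{itemize}
\end{thm}

Unbounded intervals are to be expected when identification can fail \citep{Dufour}. We next quantify the cost of the added regressors. Let $\rho(\Lambda)$ be the spectral radius, and put $\tilde\eta=n^{-1}\sum_{t=m+1}^T(Y_t-\tilde B\xi_{t-1})$.

\begin{prop}\label{prop:eff}
Suppose that Assumption \ref{as} holds.
\begin{itemize}
\item[(i)] Let the model be fixed and stationary with $\rho(\Lambda)<1$, and let $m\to\infty$. If $(\hat\eta,\hat B)$ is the least squares estimator in \eqref{eq:var}, then $\sqrt T\{(\tilde\eta,\tilde B)-(\hat\eta,\hat B)\}\to^pO$.
\item[(ii)] If $\rho(\Lambda)\le1$ and $m\ge d$, then $\Gamma_T\preceq C(T/m)^C\Gamma_m$, where $C$ depends only on $d$. If $m\{1-\rho(\Lambda)\}\to\infty$, then $\Gamma_T\preceq(1+o(1))\Gamma_m$.
\end{itemize}
\end{prop}

By (i) and the delta method, Theorem 3.4 of \citet{SF} holds for our estimators with the same covariance matrices, intercept included. To interpret (ii), take Gaussian innovations, $\mu=0$ and $\xi_0=0$. The Fisher information for $\ve(B)$ is then $\sum_{t<T}\Gamma_t\otimes\Sigma^{-1}\preceq T\Gamma_T\otimes\Sigma^{-1}$. With $m=\lfloor T/\log^3T\rfloor$, the covariance $\Omega\otimes\Sigma$ exceeds the inverse information by at most a power of $\log T$, in every direction and for every non-explosive $\Lambda$. The factor is $1+o(1)$ if $T\{1-\rho(\Lambda)\}/\log^3T\to\infty$.

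\subsection{Estimation of impulse responses}
The reduced-form responses are $\Psi_h=F^\top\Lambda^hF$, and the total effects are $\Psi_hQ$.

\begin{prop}\label{prop:irf}
Suppose that Assumption \ref{as} holds and that the first $k-1$ pivots are bounded away from zero. Fix $h\ge0$. Let $\psi(B)$ be a fixed linear combination of entries of $\Psi_h$ and $\Psi_hQ$, with delta-method standard deviation $\sigma_\psi$ and estimate $\hat\sigma_\psi$. If $T\sigma_\psi\to\infty$, then $\{\psi(\tilde B)-\psi(B)\}/\hat\sigma_\psi\to^dN(0,1)$.
\end{prop}

\subsection{Tests for simultaneous relationships}
Let $k\ge2$ and consider $\mathcal H_0:A_0=O$. Let $\mathcal W$ be the Wald statistic, based on $\hat\Omega\otimes\hat\Sigma$, for the hypothesis that all entries of $g(B)$ below the diagonal vanish.

\begin{cor}\label{cor:test}
Suppose that Assumption \ref{as} holds. Under $\mathcal H_0$, we have $\mathcal W\to^d\chi^2_{k(k-1)/2}$ whatever the pivots. In every fixed model with $A_0\ne O$ whose first $k-1$ pivots are nonzero, $\mathcal W\to^p\infty$.
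\end{cor}

\begin{rem}
Except in Proposition \ref{prop:eff}(i), the intercept is a nuisance parameter and is not one of the identifying columns. The innovations are i.i.d., as in \citet{SF}, whereas some of the cited reduced-form results allow martingale differences. In explosive directions, the precision of $\tilde B$ grows exponentially in $m$, while that of least squares grows exponentially in $T$. We do not study the choice of $m$ in finite samples.
\end{rem}

\section{Proofs}\label{sec:proofs}
Let $\mathcal F_s=\sigma(\xi_0,e_1,\dots,e_s)$. We abbreviate ``with probability tending to one'' to w.h.p. Convergence to a standard normal vector is preserved by nonrandom, $T$-dependent matrices with orthonormal rows, as one sees along subsequences; we use this without comment. By Assumption \ref{as}(v), we can fix $L=L_T$ such that
\[
L/\ell\to\infty,\qquad mL^2/T\to0 .
\]

The main task is to show that $P$ removes little from the innovations. The martingale bound of Lemma \ref{lem:self} involves the logarithm of the size of the regressors, which is of order $T$ in an explosive model. The following lemma replaces them by much smaller regressors. Steps 1 and 2 adapt devices used for fixed parameters by \citet{LW85}, and Step 3 is a quantitative form of the Hautus controllability test.

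\begin{lem}\label{lem:span}
There are $\mathcal F_s$-measurable vectors $x_s\in\R^{2d+1}$, $0\le s<n$, with $\sum_s\E|x_s|^2\le e^{CL}$, such that w.h.p.\ every unit vector $f\in\ran(P)$ has a representation
\[
f_s=\beta^\top x_s+r_s,\qquad |\beta|\le e^{CL},\qquad \sum_sr_s^2\le1/n .
\]
\end{lem}

\begin{proof}
Write $f_s=a+u^\top\xi_s$ with $|f|=1$. None of the events below depends on $(a,u)$.

\emph{Step 1: w.h.p., $|u|\le1$.}
Let $\varphi(x)=(x-1)\det(xI_d-\Lambda)=\sum_{i=0}^{d+1}\varphi_ix^i$. This polynomial is monic with bounded coefficients. Substitute
\[
\xi_{s+i}=\Lambda^i\xi_s+\sum_{j=1}^i\Lambda^{i-j}F(\eta+e_{s+j})
\]
into $\sum_i\varphi_if_{s+i}$. The term in $a$ vanishes because $\varphi(1)=0$. The terms in $\xi_s$ and $\eta$ vanish because $\varphi(x)$ and $\varphi(x)/(x-1)$ annihilate $\Lambda$. Hence
\[
\sum_i\varphi_if_{s+i}=u^\top\omega_s,\qquad \omega_s=\sum_{j=1}^{d+1}\Big(\sum_{i\ge j}\varphi_i\Lambda^{i-j}\Big)Fe_{s+j}.
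\]
The polynomials in parentheses are monic of degrees $d,\dots,0$ and have bounded coefficients. Each of $I_d,\Lambda,\dots,\Lambda^d$ is therefore a bounded linear combination of them, and \eqref{eq:control} gives $\Var[\omega_s]\succeq cI_d$. By Lemma \ref{lem:lln}, w.h.p.\ $\sum_{s\le n-d-2}\omega_s\omega_s^\top\succeq cnI_d$. On this event $cn|u|^2\le C|f|^2$, which proves the claim.

\emph{Step 2: splitting the spectrum.}
Divide $[1+L/T,1+2L/T]$ into $d+1$ equal intervals. The interior of one of them contains no eigenvalue modulus. Let $\rho_-<\rho_+$ be its trisection points. The circles with these radii are at distance at least $cL/T$ from the spectrum. By Cramer's rule, $\|(xI_d-\Lambda)^{-1}\|\le e^{C\ell}$ on both circles. Also,
\[
\rho_-^n\le e^{2L},\qquad (\rho_-/\rho_+)^n\le e^{-cL}.
\]

Let $\Pi_-$ and $\Pi_+$ be the real spectral projections for the eigenvalues inside and outside these circles. Negative powers of $\Lambda$ are taken on $\ran(\Pi_+)$. We have
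\[
\Lambda^s\Pi_-=\frac1{2\pi\mathrm i}\oint_{|x|=\rho_-}x^s(xI_d-\Lambda)^{-1}dx,\qquad
\Lambda^{-s}\Pi_+=\frac{-1}{2\pi\mathrm i}\oint_{|x|=\rho_+}x^{-s}(xI_d-\Lambda)^{-1}dx
\]
for $s\ge0$ and $s\ge1$, respectively. Together with $\Pi_+=I_d-\Pi_-$, this yields
\begin{equation}\label{eq:powers}
\|\Lambda^s\Pi_-\|\le e^{C\ell}\rho_-^s,\qquad \|\Lambda^{-s}\Pi_+\|\le e^{C\ell}\rho_+^{-s}\qquad(s\ge0).
\end{equation}
Define
\[
\chi=\Pi_+\xi_0+\sum_{j=1}^n\Lambda^{-j}\Pi_+F(\eta+e_j),\qquad \nu_s=\sum_{j=s+1}^n\Lambda^{s-j}\Pi_+F(\eta+e_j).
\]
Then
\begin{equation}\label{eq:split}
\xi_s=\Pi_-\xi_s+\Lambda^s\chi-\nu_s .
\end{equation}
By \eqref{eq:powers}, the second moments of $\chi$ and $\nu_s$ are at most $e^{C\ell}$, and $\E|\Pi_-\xi_s|^2\le e^{C\ell}\rho_-^{2n}$. Since $n\le e^\ell$, Markov's inequality gives a constant $C_0$ such that w.h.p.
\begin{equation}\label{eq:good}
|\xi_0|+|\chi|+\max_{s<n}|\nu_s|\le e^{C_0\ell},\qquad \max_{s<n}|\Pi_-\xi_s|\le e^{C_0\ell}\rho_-^n .
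\end{equation}

\emph{Step 3: w.h.p., every $w$ with $w^\top\Pi_+=w^\top$ satisfies}
\begin{equation}\label{eq:krylov}
|w|\le e^{C\ell}\max_{0\le j<d}|w^\top\Lambda^j\chi| .
\end{equation}
We may assume $\Pi_+\ne O$. Let $\lambda$ be an eigenvalue with $|\lambda|>\rho_+$. By Assumption \ref{as}(iv), the kernel of $(\Lambda-\lambda I_d)^\top$ is spanned by one nonrandom unit vector $y_\lambda\in\mathbb C^d$. We first show that w.h.p.
\begin{equation}\label{eq:anti}
|y_\lambda^\top\chi|\ge1/T\quad\text{for all such }\lambda .
\end{equation}

For a real random variable $X$, put $\mathcal Q(X,\epsilon)=\sup_x\Prob(|X-x|\le\epsilon)$. The Kolmogorov--Rogozin inequality \citep{Rogozin} states that, for independent $X_j$ and an absolute constant $C$,
\[
\mathcal Q\Big(\sum_jX_j,\epsilon\Big)\le C\Big\{\sum_j\big(1-\mathcal Q(X_j,\epsilon)\big)\Big\}^{-1/2}.
\]
There is $c_0>0$ such that $\mathcal Q(b^\top e_1,c_0)\le1-c_0$ for all real unit vectors $b$ and all $T$. Otherwise a sequence of such variables, being tight, would have a subsequence converging in probability to a constant. By uniform square integrability its variance would tend to zero, contradicting $\Sigma\succeq cI_k$.

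Given $\xi_0$, the variable $y_\lambda^\top\chi$ is a constant plus $\sum_{j\le n}\lambda^{-j}y_\lambda^\top Fe_j$. Since $|\lambda|\le C$, \eqref{eq:control} gives $|F^\top y_\lambda|\ge c$. Thus, for each $j\le c\log T$, the real or the imaginary part of $\lambda^{-j}F^\top y_\lambda$ has norm at least $T^{-1/2}$. One of the two alternatives holds for at least half of these $j$. Applying the inequality to that part of the sum gives $\Prob(|y_\lambda^\top\chi|<1/T)\le C(\log T)^{-1/2}$. This proves \eqref{eq:anti}.

Now assume \eqref{eq:good} and \eqref{eq:anti}, and let $|w|=1$. List the eigenvalues outside the circles, with multiplicity, as $\lambda_1,\dots,\lambda_{d_+}$. Put $w_0=w$ and $w_i=(\Lambda-\lambda_iI_d)^\top w_{i-1}$. The Cayley--Hamilton theorem gives $w_{d_+}=0$. Let $\vartheta=e^{-(C_0+2)\ell}/4$, and let $i$ be the first index with $|w_i|\le\vartheta|w_{i-1}|$. Then $|w_{i-1}|\ge\vartheta^d$.

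Decompose $w_{i-1}/|w_{i-1}|=\kappa y_{\lambda_i}+y'$ orthogonally in $\mathbb C^d$. Assumption \ref{as}(iv) gives $|y'|\le e^\ell\vartheta$. Hence $|\kappa|\ge1/2$ and $|y'^\top\chi|\le e^{-\ell}/4\le1/(4T)$. It follows that
\[
|w_{i-1}^\top\chi|\ge\vartheta^d/(4T)\ge e^{-C\ell}.
\]
Since $w_{i-1}^\top\chi$ is a bounded linear combination of $w^\top\Lambda^j\chi$, $j<d$, we obtain \eqref{eq:krylov}.

\emph{Step 4: the representation.}
Work on the events of Steps 1--3. We have $|a|\le1+|\xi_0|$. Thus \eqref{eq:split} and \eqref{eq:good} give $|u^\top\Lambda^s\chi|\le e^{C\ell}\rho_-^n$ for all $s<n$. Apply \eqref{eq:krylov} to $w^\top=u^\top\Pi_+\Lambda^{n-d}$, and then use \eqref{eq:powers}:
\[
|\Pi_+^\top u|\le\|\Lambda^{-(n-d)}\Pi_+\|\,|w|\le e^{C\ell}(\rho_-/\rho_+)^n\le e^{C\ell-cL}.
\]
Put $r_s=-u^\top\nu_s=-u^\top\Pi_+\nu_s$. Because $L/\ell\to\infty$, we have $\max_s|r_s|\le1/n$ for large $T$.

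The sequence $(a+u^\top\Lambda^s\chi)_{s<n}$ solves the linear recurrence with characteristic polynomial $\varphi$. The real solutions form a \emph{nonrandom} subspace of $\R^n$ of dimension $d+1$. Let $o_s^\top$ be the rows of a matrix whose columns are an orthonormal basis of this subspace. By \eqref{eq:split},
\[
f_s=\beta_0^\top o_s+u^\top\Pi_-\xi_s+r_s,\qquad |\beta_0|\le2+\sqrt n\max_s|\Pi_-\xi_s|\le e^{CL}.
\]
The lemma follows with $x_s^\top=(o_s^\top,(\Pi_-\xi_s)^\top)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduced}]
For $0\le s<n$, define
\[
\zeta_s=\sum_{j=1}^m\Lambda^{m-j}Fe_{s+j},\qquad z_s=\Gamma_m^{-1/2}\zeta_s,\qquad \varepsilon_s=\Sigma^{-1/2}e_{s+m+1}.
\]
Let $\mathbf z$ and $\mathbf e$ have rows $z_s^\top$ and $\varepsilon_s^\top$. The vector $\xi_{s+m}-\zeta_s$ is the same affine function of $\xi_s$ for every $s$. Hence $(I_n-P)\mathbf X=(I_n-P)\mathbf z\Gamma_m^{1/2}$. With $U=n^{-1}\mathbf z^\top(I_n-P)\mathbf z$, we obtain, whenever $U$ is invertible,
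\begin{equation}\label{eq:fwl}
\begin{gathered}
\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}=U^{-1},\qquad Z=n^{-1/2}\mathbf e^\top(I_n-P)\mathbf z\,U^{-1},\\
\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=n^{-1}\{\mathbf e^\top(I_n-P)\mathbf e-ZUZ^\top\}.
\end{gathered}
\end{equation}

Take $x_s$ and $C$ from Lemma \ref{lem:span}, and put $\Delta=e^{-2CL}I+\sum_sx_sx_s^\top$. The vector $\beta$ in that lemma satisfies $\beta^\top\Delta\beta\le1+|f-r|^2\le5$. Since $|Py|$ is the supremum of $f^\top y$ over unit vectors $f\in\ran(P)$, the Cauchy--Schwarz inequality shows that w.h.p.
\[
|Py|\le\sqrt5\,\Big|\Delta^{-1/2}\sum_sx_sy_s\Big|+n^{-1/2}|y|\qquad\text{for all }y\in\R^n .
\]
Apply Lemma \ref{lem:self} to the columns of $\mathbf e$, with $\mathcal G_s=\mathcal F_{s+m}$ and $h=1$. Apply it also to the columns of $\mathbf z$, with $\mathcal G_s=\mathcal F_s$ and $h=m$. This gives
\[
\|P\mathbf e\|^2=O_p(L),\qquad \|P\mathbf z\|^2=O_p(mL).
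\]
By Lemma \ref{lem:lln}, it follows that $U\to^pI_d$. Moreover, $n^{-1/2}\mathbf e^\top P\mathbf z=O_p(L\sqrt{m/n})=o_p(1)$.

The variables $n^{-1/2}z_s\otimes\varepsilon_s$ are martingale differences. Their conditional covariances sum to $n^{-1}\sum_sz_sz_s^\top\otimes I_k\to^pI_{kd}$. The Lindeberg condition holds because $|z_s|^2|\varepsilon_s|^2$ is a product of independent uniformly integrable variables. The martingale central limit theorem \citep[Corollary 3.1]{HH} and \eqref{eq:fwl} now give
\begin{equation}\label{eq:linear}
Z=n^{-1/2}\sum_s\varepsilon_sz_s^\top+o_p(1)\to^dZ_\infty .
\end{equation}
Finally, $n^{-1}\mathbf e^\top\mathbf e\to^pI_k$ by Lemma \ref{lem:lln}, so the other two assertions follow from \eqref{eq:fwl}.
\end{proof}

The ordinary delta method does not apply when pivots vanish or rates differ across directions. We use exact identities instead. Each leading minor of $g(\tilde B)$ is a nonzero polynomial in $Z$ of degree at most $k$. By Lemma \ref{lem:poly}, all these minors are nonzero w.h.p., and we work on this event.

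Fix a parameter $\gamma$ of level $q$ and drop the subscript $q$. For type (a), put $a=\iota_{q+1}$ and $b=K^\top a$. For type (b), put $w=\iota_{j_q}$ and $b^\top=a^\top Q(I_k-RR^\top)K$. For any $B'$ with $R^\top B'S$ non-singular, define
\[
x(B')=H(B')^{-1}w,\qquad f(B')=a^\top B'x(B').
\]
Let $\tilde b$ and $\tilde G$ be the counterparts of $b$ and $G$ in the fitted model. Put $\tilde x=x(\tilde B)$ and $\tilde N=\Omega^{1/2}S\tilde G^{-1}R^\top\Sigma^{1/2}$.

\begin{lem}\label{lem:alg}
We have $\tilde\gamma=f(\tilde B)$ and $\hat\sigma=|\hat\Sigma^{1/2}\tilde b|\,|\hat\Omega^{1/2}\tilde x|$. Moreover,
\begin{align}
f(B')-\gamma&=b^\top(B'-B)x(B'),\label{eq:a1}\\
\tilde\gamma-f(B')&=\tilde b^\top(\tilde B-B')x(B'),\label{eq:a2}\\
x(B')-\tilde x&=S\tilde G^{-1}R^\top(\tilde B-B')x(B'),\label{eq:a3}\\
\tilde b^\top\Sigma^{1/2}&=b^\top\Sigma^{1/2}(I_k-Z\tilde N).\label{eq:a4}
\end{align}
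If $G$ is non-singular, then also
\begin{equation}\label{eq:a5}
\Omega^{1/2}H(B)^{-1}H(\tilde B)\Omega^{-1/2}=I_d+NZ,\qquad \tilde N=(I_d+NZ)^{-1}N .
\end{equation}
\end{lem}

\begin{proof}
For both types, the triangularity of $K$ and $g(A)$ gives
\begin{equation}\label{eq:struct}
a-b\in\ran(R),\quad b\notin\ran(R),\quad b^\top BS=0,\quad \gamma=b^\top Bw+(a-b)^\top RS^\top w .
\end{equation}
For type (a), this follows from $b^\top B=a^\top A$ and $(a-b)^\top=a^\top A_0$. For type (b), it follows from $(a-b)^\top=a^\top QRR^\top K$, $(I_k-RR^\top)AS=O$ and $RR^\top K\iota_q=\iota_q$.

The equation $H(B')x=w$ says that $x-w\in\ran(S)$ and $R^\top B'x=S^\top w$. Hence $f(B')=b^\top B'x+(a-b)^\top RS^\top w$ and $b^\top Bx=b^\top Bw$, which proves \eqref{eq:a1}. The fitted model obeys the same zero restrictions, so the same argument proves \eqref{eq:a2}. In turn, \eqref{eq:a2} shows that $\tilde\gamma=f(\tilde B)$ and that the gradient of $f$ at $\tilde B$ is $\tilde b\tilde x^\top$. This gives the formula for $\hat\sigma$.

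Next, $H(\tilde B)-H(B')=SR^\top(\tilde B-B')$ and $H(\tilde B)^{-1}S=S\tilde G^{-1}$. This proves \eqref{eq:a3}. The first identity in \eqref{eq:a5} follows likewise from $H(B)^{-1}S=SG^{-1}$. The second follows from $G^{-1}=\tilde G^{-1}+G^{-1}(\tilde G-G)\tilde G^{-1}$. Finally, write $\tilde b=b+Ry$. Then $0=\tilde b^\top\tilde BS=b^\top(\tilde B-B)S+y^\top\tilde G$, and solving for $y$ gives \eqref{eq:a4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $J$ be block diagonal with blocks $\Omega^{-1/2}H_{i-1}(B)^\top$. Then $JVJ^\top=\Sigma_v\otimes I_d$, so $(\Sigma_v^{-1/2}\otimes I_d)JV^{1/2}$ is orthogonal. By \eqref{eq:a1} and \eqref{eq:a5}, the transpose of the $i$th block of $J(\tilde\theta-\theta)$ is
\begin{equation}\label{eq:row}
\iota_i^\top K\Sigma^{1/2}Z(I_d+N_{i-1}Z)^{-1}.
\end{equation}

\emph{Sufficiency.}
If every $N_q$ tends to zero, then \eqref{eq:row} equals $\iota_i^\top K\Sigma^{1/2}Z+o_p(1)$. The matrix $\Sigma_v^{-1/2}K\Sigma^{1/2}$ is orthogonal, so asymptotic normality follows from Theorem \ref{thm:reduced}. By \eqref{eq:a4} and \eqref{eq:a5}, $\tilde K-K\to^pO$. The $(i,h)$ block of $J\hat VJ^\top$ is
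\[
(\tilde K\hat\Sigma\tilde K^\top)_{ih}\,(I_d+N_{i-1}Z)^{-\top}\,\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}\,(I_d+N_{h-1}Z)^{-1}=(\Sigma_v)_{ih}I_d+o_p(1).
\]
This proves the assertion on $\hat V$.

\emph{Necessity.}
Suppose that asymptotic normality holds, but that $N=N_{i-1}$ stays away from zero along a subsequence. Let $\beta$ be the unit vector in the direction of $\Sigma^{1/2}K^\top\iota_i$. By \eqref{eq:row}, the vector $y$ defined by $y^\top=\beta^\top Z(I_d+NZ)^{-1}$ converges in distribution to $N(0,I_d)$. After passing to a further subsequence, there are two cases.

First, suppose that $\|N\|\to\infty$. We have $y^\top NZ=\beta^\top Z-y^\top=O_p(1)$. Since $Z_\infty$ has full row rank almost surely, $N^\top y=O_p(1)$. The component of $y$ along a leading left singular vector of $N$ therefore tends to zero in probability. This is a contradiction.

Second, suppose that $N$, $K$ and $\Sigma$ converge. Use the same symbols for the limits, so that $N\ne O$. Then $y^\top\to^dy_\infty^\top=\beta^\top Z_\infty(I_d+NZ_\infty)^{-1}$. Row $i$ of $\Sigma^{-1/2}N^\top$ is zero, while entry $i$ of $\Sigma^{-1/2}\beta$ is not. Hence the orthogonal projection $\beta'$ of $\beta$ onto $\ker N$ is nonzero. The vector $Z_\infty^\top\beta'$ is independent of $NZ_\infty$, and $Z_\infty^\top(\beta-\beta')$ is a function of $NZ_\infty$. Conditioning on $NZ_\infty$ gives
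\[
\E|y_\infty|^2\ge|\beta'|^2\,\E\|(I_d+NZ_\infty)^{-1}\|^2 .
\]
Choose unit vectors $u,v$ with $Nv=\|N\|u$. Write $Z_\infty=Z'+Xvu^\top$, where $X=v^\top Z_\infty u$ is standard normal and independent of $Z'$. The rational function $\kappa=u^\top(I_d+NZ')^{-1}u$ equals one at $Z'=O$, so it is finite and nonzero almost surely. By the Sherman--Morrison formula,
\[
u^\top(I_d+NZ_\infty)^{-1}u=\frac{\kappa}{1+\kappa\|N\|X}.
\]
Given $Z'$, this variable has infinite second moment. Thus $\E|y_\infty|^2=\infty$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Put
\[
\beta=\frac{\Sigma^{1/2}b}{|\Sigma^{1/2}b|},\qquad t_0=\frac{\tilde\gamma-\gamma}{|\Sigma^{1/2}\tilde b|\,|\Omega^{1/2}\tilde x|}.
\]
Theorem \ref{thm:reduced} and Lemma \ref{lem:alg} give
\begin{equation}\label{eq:plug}
t_\gamma=(1+o_p(1))t_0,\qquad 1/\hat\tau_q=(1+o_p(1))\|\tilde N\| .
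\end{equation}

(i) Define $B^\circ=B+\Sigma^{1/2}(I_k-\beta\beta^\top)Z\Omega^{1/2}$. As $Z$ varies, the columns of $B^\circ-B$ range freely over $b^\perp$. Since $b\notin\ran(R)$, the matrix $R^\top$ maps $b^\perp$ onto $\R^q$. Thus $\det(R^\top B^\circ S)$ is a nonzero polynomial in $Z$. By Lemma \ref{lem:poly}, $x^\circ=x(B^\circ)$ exists w.h.p., and \eqref{eq:a1} gives $f(B^\circ)=\gamma$. Let
\[
W=\frac{|\beta^\top Z\Omega^{1/2}x^\circ|}{|\Omega^{1/2}x^\circ|},\qquad r=W\,\frac{|\Omega^{1/2}x^\circ|}{|\Omega^{1/2}\tilde x|}.
\]
Then $|\Sigma^{-1/2}(\tilde B-B^\circ)x^\circ|=r|\Omega^{1/2}\tilde x|$. Applying \eqref{eq:a2} and \eqref{eq:a3} with $B'=B^\circ$, we obtain
\[
|t_0|\le r,\qquad |\Omega^{1/2}x^\circ|\le(1+r\|\tilde N\|)\,|\Omega^{1/2}\tilde x| .
\]
The second inequality implies $r\le W(1+r\|\tilde N\|)$. Therefore
\[
\frac{|t_0|}{1+|t_0|\,\|\tilde N\|}\le\frac{r}{1+r\|\tilde N\|}\le W .
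\]
By \eqref{eq:plug}, the statistic in (i) is at most $(1+o_p(1))W$.

It remains to show that $W\to^d|N(0,1)|$. The vector $\Omega^{1/2}x^\circ$ is proportional to
\[
\pi_T(Z)=\Omega^{1/2}\operatorname{adj}\{H(B^\circ)\}\,w .
\]
This is a nonzero polynomial map of degree at most $d$, and it depends on $Z$ only through $(I_k-\beta\beta^\top)Z$. Given any subsequence, choose a further one along which $\beta\to\beta_\infty$ and Lemma \ref{lem:poly} applies with limit $\pi$. Then
\[
W\to^d\frac{|\beta_\infty^\top Z_\infty\,\pi(Z_\infty)|}{|\pi(Z_\infty)|}.
\]
Here $\pi(Z_\infty)$ is a function of $(I_k-\beta_\infty\beta_\infty^\top)Z_\infty$, which is independent of the standard normal vector $Z_\infty^\top\beta_\infty$. The limit is therefore $|N(0,1)|$.

(ii) Now $N\to O$. By \eqref{eq:a5}, $\tilde N\to^pO$ and $\Omega^{1/2}\tilde x=(I_d+NZ)^{-1}\Omega^{1/2}x(B)$. Together with \eqref{eq:a1} and \eqref{eq:a4}, this yields
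\[
t_0=\frac{\beta^\top Z\Omega^{1/2}x(B)}{|\Omega^{1/2}x(B)|}+o_p(1)\to^dN(0,1).
\]
The assertions follow from \eqref{eq:plug}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
(i) Put $\xi_t^\circ=\xi_t-\E\xi_t$ and $\Gamma_\infty=\Var[\xi_t]=\lim_m\Gamma_m$. By the ergodic theorem and the orthogonality of martingale differences,
\[
\sqrt T(\hat B-B)=T^{-1/2}\sum_{t=1}^Te_t\xi_{t-1}^{\circ\top}\Gamma_\infty^{-1}+o_p(1).
\]
In \eqref{eq:linear} we have $\zeta_s=\xi^\circ_{s+m}-\Lambda^m\xi_s^\circ$. The term containing $\Lambda^m$ contributes $O(\|\Lambda^m\|)=o(1)$ in $L^2$. The omitted dates $t\le m$ contribute $O(\sqrt{m/T})$ in $L^2$. Hence $\sqrt T(\tilde B-B)$ has the same expansion. Both $\sqrt T(\hat\eta-\eta)$ and $\sqrt T(\tilde\eta-\eta)$ then equal
\[
T^{-1/2}\sum_{t=1}^Te_t-\sqrt T(\hat B-B)\E\xi_0+o_p(1).
\]

(ii) We apply the Cayley--Hamilton theorem to powers of $\Lambda$; a similar device appears in \citet{Ghai}. Fix $u\in\R^d$. Put $\rho=\rho(\Lambda)$, $y_j=\Sigma^{1/2}F^\top(\Lambda^j)^\top u$ and $s(t)=\sum_{j<t}|y_j|^2=u^\top\Gamma_tu$. For $h\ge1$, the non-leading coefficients of the characteristic polynomial of $\Lambda^h$ have absolute sum at most $2^d\rho^h$. Thus $|y_j|^2\le4^d\rho^{2h}\sum_{i=1}^d|y_{j-ih}|^2$ for $j\ge dh$. For $t'\ge t\ge d$ and $h=\lfloor t/d\rfloor$, summation gives
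\[
s(t')-s(t)\le d4^d\rho^{2h}s(t'-h).
\]
Taking $t'=t+h$, we get $s(t+h)\le(1+d4^d)s(t)$, where $h\ge t/(2d)$. Starting from $t=m$ and iterating $O(1+\log(T/m))$ times proves the first claim. For the second, take $t=m$ and $t'=T$, and note that $\rho^{2h}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:irf}]
The rational function $\psi$ has bounded second derivatives on a ball of fixed radius around $B$. By \eqref{eq:control} and Theorem \ref{thm:reduced}, $\tilde B-B=O_p(T^{-1/2})$. The linear term of $\psi(\tilde B)-\psi(B)$, divided by $\sigma_\psi$, is asymptotically $N(0,1)$, and the remainder is $O_p(1/T)=o_p(\sigma_\psi)$. The gradient is estimated with error $O_p(T^{-1/2})$, so $|\hat\sigma_\psi-\sigma_\psi|=o_p(\sigma_\psi)+O_p(1/T)=o_p(\sigma_\psi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Under $\mathcal H_0$, the matrix $g(B)=g(A)$ is upper triangular, and the limit follows from Theorem \ref{thm:reduced}. If $A_0\ne O$, let $l$ be the first column of $Q$ with a nonzero entry $Q_{il}$ below the diagonal. Then $g(B)_{il}=Q_{il}\,g(A)_{ll}\ne0$. Since $\tilde B$ is consistent and $\hat\Omega\otimes\hat\Sigma=O_p(1/T)$, the statistic diverges.
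\end{proof}

\appendix
\section{Appendix: Auxiliary lemmas}

\begin{lem}\label{lem:lln}
Suppose that Assumption \ref{as}(i) and (ii) hold. Let $z_s=\sum_{j=1}^hD_j\Sigma^{-1/2}e_{s+j}$ have fixed dimension and identity covariance, where the matrices $D_j$ are nonrandom and $h=o(n)$. Then $|z_0|^2$ is uniformly integrable over $T$, and $n^{-1}\sum_{s<n}z_sz_s^\top\to^pI$.
\end{lem}

\begin{proof}
The covariance condition gives $\sum_j\|D_j\|^2\le C$. Truncate each $\Sigma^{-1/2}e_j$ at norm $r$ and center it. This splits $z_0$ as $z'+z''$, with $z'$ formed from the truncated variables. By independence, $\E|z'|^4\le Cr^4$, while $\sup_T\E|z''|^2\to0$ as $r\to\infty$. This proves uniform integrability.

The matrices $z_sz_s^\top1\{|z_s|\le r\}$ are identically distributed and $h$-dependent. The entries of their average therefore have variance $O(r^4h/n)$. The discarded part is uniformly small in $L^1$ for large $r$.
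\end{proof}

The case $h=1$ of the next lemma is a version in expectation of an inequality of \citet{LW82}.

\begin{lem}\label{lem:self}
Let $(\mathcal G_s)$ be a filtration and $h\ge1$. For $0\le s<n$, let $x_s\in\R^r$ be $\mathcal G_s$-measurable. Let $y_s\in\R$ be $\mathcal G_{s+h}$-measurable, with $\E[y_s\mid\mathcal G_s]=0$ and $\E[y_s^2\mid\mathcal G_s]\le1$. For $\epsilon>0$ and $\Delta=\epsilon I_r+\sum_sx_sx_s^\top$,
\[
\E\Big|\Delta^{-1/2}\sum_sx_sy_s\Big|^2\le hr\log\Big(1+\frac h\epsilon\sum_s\E|x_s|^2\Big).
\]
\end{lem}

\begin{proof}
First let $h=1$. Put $u_s=\sum_{i\le s}x_iy_i$ and $\Delta_s=\epsilon I_r+\sum_{i\le s}x_ix_i^\top$. Since $\Delta_s$ is $\mathcal G_s$-measurable and $\Delta_s\succeq\Delta_{s-1}$,
\[
\E[u_s^\top\Delta_s^{-1}u_s\mid\mathcal G_s]\le u_{s-1}^\top\Delta_{s-1}^{-1}u_{s-1}+x_s^\top\Delta_s^{-1}x_s .
\]
The last term equals $1-\det\Delta_{s-1}/\det\Delta_s$, which is at most $\log(\det\Delta_s/\det\Delta_{s-1})$. Summing over $s$ bounds the expectation in the lemma by $\E\log\det(\Delta/\epsilon)$. The claim follows from $\|\Delta\|\le\epsilon+\sum_s|x_s|^2$ and Jensen's inequality.

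For general $h$, apply this bound to each residue class of $s$ modulo $h$, with $\epsilon/h$ in place of $\epsilon$. The $h$ bounds can be added, because $u^\top\Delta^{-1}u=\sup_\beta(2\beta^\top u-\beta^\top\Delta\beta)$ is subadditive in $(u,\Delta)$.
\end{proof}

\begin{lem}\label{lem:poly}
Let $Z\to^dZ_\infty$ as in Theorem \ref{thm:reduced}. Let $\pi_T$ be nonrandom, nonzero polynomial maps of bounded degree into a fixed Euclidean space, scaled so that their coefficient vectors have norm one. Every subsequence has a further subsequence along which $\pi_T$ converges to a polynomial map $\pi$ and
\[
(Z,\pi_T(Z))\to^d(Z_\infty,\pi(Z_\infty)),\qquad \Prob(\pi(Z_\infty)=0)=0 .
\]
In particular, $\Prob(\pi_T(Z)=0)\to0$.
\end{lem}

\begin{proof}
By compactness, the coefficients converge along a subsequence to those of a nonzero $\pi$. The convergence is locally uniform, which gives the joint limit. The zero set of $\pi$ has Lebesgue measure zero, and the last claim follows from the portmanteau theorem.
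\end{proof}

\end{document}
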